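# The number of components of a normal mixture seen in a few projections: a threshold at log log m directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $m$ distinct $k$-dimensional normal distributions, $k\ge2$, is projected on $s$ directions fixed in advance. Let $M(s)$ be the largest number of components among the $s$ projected mixtures. We determine how far $M(s)$ can fall below $m$. For almost every choice of directions, and for one explicit choice, every such mixture has $M(s)\ge m^{1-\varepsilon}$ with $\varepsilon=O_k(\log(2s\log 2m)/s)$. Conversely, for fixed $\delta>0$, large $m$ and any $s\le(\log m)^{1-\delta}$ directions, some mixture with identity covariances has $M(s)\le m^{1-c\min\{1,(\log\log m)/s\}}$, where $c=c(k,\delta)>0$. For identity covariances and $s\ge k$, the best guarantee rises from $m^{1/k+o(1)}$ to $m^{1-o(1)}$ as $s$ passes the order $\log\log m$. The proof rests on an entropy inequality for finitely supported random vectors. A stopping rule that needs no upper bound on $m$ is also given.

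*Key words and phrases:* Entropy, finite mixture, number of components, one-dimensional projection, sums of dilates, underestimation.

## 1. Introduction

Fix $k\ge2$, and let $n(x\mid\mu,\Sigma)$ denote a normal density on $\mathbb R^k$. Consider the mixture

$$f(x)=\sum_{i=1}^m w_i\,n(x\mid\mu_i,\Sigma_i),\tag{1.1}$$

where the weights are positive and the pairs $(\mu_i,\Sigma_i)$ are distinct. If $X$ has density $f$ and $a_\gamma\ne0$, then $a_\gamma'X$ is a univariate normal mixture. By identifiability (Teicher (1963)), its number of components $m(\gamma)$ is the number of distinct pairs $(a_\gamma'\mu_i,\ a_\gamma'\Sigma_ia_\gamma)$. For directions $a_1,a_2,\dots$ fixed in advance, put

$$M(s)=\max_{1\le\gamma\le s}m(\gamma).\tag{1.2}$$

Henna (n.d.), continuing Henna (1985, 2005), estimates $m$ by estimating each $m(\gamma)$ and taking the running maximum. After $s$ directions this procedure converges to $M(s)$. He shows that $M(s)=m$ if the means are distinct, the directions are in general position and $s>(k-1)m(m-1)/2$. His paper ends by asking which directions are best, and by noting that the reduction of dimension leads to underestimation. Our purpose is to determine the worst-case size of the underestimate $M(s)$ for the best directions.

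An exact count needs a number of directions at least linear in $m$. Indeed, split $(k-1)(m-1)$ directions into blocks of $k-1$, take $\mu_1=0$, and take distinct nonzero means $\mu_2,\dots,\mu_m$, each orthogonal to one block. With identity covariances, every projection then merges two components. At the other extreme, $k$ independent directions give $M(k)\ge m^{1/k}$ when the means are distinct, and a grid attains this.

Several results bear on the range in between. In the plane, the theorem of Szemerédi and Trotter (1983) shows that $m$ points have a projection with at least $c\sqrt{sm}$ values among any $s$ distinct directions, for $2\le s\le m$. Conlon and Lim (2023) prove $|A+tA|\ge|A|\exp(c\sqrt{\log|A|})$ for finite $A\subset\mathbb R$ and transcendental $t$, which matches a construction of Konyagin and Łaba (2006). This concerns one projection of $A\times A$, and the gain is smaller than any power. Reconstruction from projections is a different question. Fraiman, Moreno and Ransford (2024) determine (1.1) from $O(k^2m)$ projections. Matoušek, Přívětivý and Škovroň (2008), and Lester and Sørensen (2026) in every dimension, determine $m$ points from $O(k\log m\log\log m)$ generic projections; at least order $\log m$ are needed.

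We show that far fewer directions recover the logarithm of the number of components. Let $U(s,m)$ be the largest value of $M(s)$ that some $s$ directions guarantee for all mixtures with $m$ components and identity covariances. For fixed $k$ and $0<\delta<1$, and large $m$, we prove

$$1-\frac{\log U(s,m)}{\log m}\ \asymp\ \min\Big\{1,\frac{\log\log m}{s}\Big\},\qquad 1\le s\le(\log m)^{1-\delta}.\tag{1.3}$$

The same relation holds for arbitrary covariances. Equal means are then allowed, a case excluded in Henna's Remark 3.1. Almost every sequence of directions attains the order in (1.3).

The method is to expand the parameters in binary digits, so that multiplication by a coordinate of a direction shifts the digits. Information is lost in a projection only where random digits of two coordinates are shifted onto each other. The use of leading positions and geometrically growing shifts comes from the work of Dvir and Shpilka (2011) on linear subspaces. For independent digits, the count of such coincidences is a form of Han's (1978) inequality on the cube. For an arbitrary distribution, the positions of the random digits depend on the earlier digits. The main new step is a Markov chain that overcomes this dependence.

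Section 2 contains notation and preliminary lemmas. Section 3 proves the entropy inequality, and Section 4 applies it to normal mixtures. Section 5 constructs mixtures that are undercounted and proves (1.3). Section 6 gives an estimator with a stopping rule. Section 7 is a discussion. Three algebraic facts are proved in Appendix A.

## 2. Notation and preliminary lemmas

Logarithms are to base 2. We write $H$ for entropy, $I$ for mutual information, $\oplus$ for addition modulo 2, and $h(p)$ for the entropy of a bit with mean $p$. For $p,q\ge0$ put

$$g(p,q)=(p+q)\,h\Big(\frac p{p+q}\Big)=p\log\Big(1+\frac qp\Big)+q\log\Big(1+\frac pq\Big),$$

with $g=0$ if $pq=0$. This function is concave and is nondecreasing in each variable. If $0<p\le q$, then $g(p,q)\ge2p$ and $g(p,q)\ge p\log(q/p)$.

**LEMMA 2.1.** *Let $\xi=(\xi_1,\dots,\xi_d)$ be random bits, with $p_j=E\xi_j$ and $r_{jj'}=E\xi_j\xi_{j'}$. Then*

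$$H(\xi\mid\xi_1\oplus\dots\oplus\xi_d)\le\sum_{j<j'}\{h(r_{jj'})+g(p_j,p_{j'})\}.$$

PROOF. The vector $V=(\xi_j\xi_{j'})_{j<j'}$ has entropy at most $\sum h(r_{jj'})$. If $V\ne0$, it determines $\xi$. If $V=0$, at most one bit equals 1, and the parity tells whether one does. Let $u_j\le p_j$ be the probability that $\xi_j$ is the only bit equal to 1. The entropy of $\xi$ given $V$ and the parity is

$$\sum_ju_j\log\Big(1+\sum_{j'\ne j}\frac{u_{j'}}{u_j}\Big)\le\sum_{j<j'}g(u_j,u_{j'})\le\sum_{j<j'}g(p_j,p_{j'}).\qquad\square$$

**LEMMA 2.2.** *If bits $\xi,\eta$ have means $p,q$ and $r=E\xi\eta$, then $h(r)\le I(\xi;\eta)+3g(p,q)$.*

PROOF. We may assume $0<r\le p\le q$. The mutual information is a sum of four nonnegative terms $u\log(u/v)-(u-v)\log e$, where $u$ is a joint probability and $v$ is the product of its marginals. Hence $r\log(r/pq)\le I(\xi;\eta)+r\log e$. Therefore

$$h(r)\le r\log\frac er\le I(\xi;\eta)+r\log\frac qp+2r\log\frac{ep}r\le I(\xi;\eta)+p\log\frac qp+2p\log e.$$

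The last two terms sum to at most $(1+\log e)g(p,q)\le 3g(p,q)$. $\square$

From now on $Z$ is a random vector with finite support. For a support point $z$ put

$$\iota(z)=-\log\Pr\{Z=z\}.$$

We write $\iota$ for $\iota(Z)$, so that $H(Z)=E\iota$.

A *binary sequence* is a family $x=(x_\alpha)_{\alpha\in\mathbb Z}$ of $\{0,1\}$-valued functions of $Z$ with $x_\alpha=0$ for $\alpha<0$. Write $x_{<\alpha}$ for its terms before $\alpha$. Let $\hat x_\alpha$ be the more probable value of $x_\alpha$ given $x_{<\alpha}$, with 0 chosen in a tie. Define the *surprises* of $x$ and their conditional probabilities by

$$\xi_\alpha=x_\alpha\oplus\hat x_\alpha,\qquad p_\alpha=\Pr\{\xi_\alpha=1\mid x_{<\alpha}\}\le\tfrac12 .$$

The sequences $x_{<\alpha}$ and $\xi_{<\alpha}$ determine each other. Since the support is finite, $p_\alpha$ vanishes identically for all but finitely many $\alpha$. All sums over positions below therefore have finitely many nonzero terms.

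**LEMMA 2.3.** *For every support point $z$,*

$$\sum_\alpha p_\alpha(z)\le\iota(z),\qquad\sum_{\alpha:\ \xi_\alpha(z)=1}\log\frac1{p_\alpha(z)}\le\iota(z).$$

PROOF. We have

$$\Pr\{Z=z\}\le\Pr\{x=x(z)\}=\prod_{\xi_\alpha(z)=1}p_\alpha(z)\prod_{\xi_\alpha(z)=0}(1-p_\alpha(z)).$$

Take logarithms, and note that $-\log p$ and $-\log(1-p)$ are both at least $p$ when $p\le1/2$. $\square$

## 3. An entropy inequality for projections

Let $x,y$ be binary sequences. Denote their surprises by $\xi_\alpha,\eta_\beta$ and the corresponding probabilities by $p_\alpha,q_\beta$. Let $\tau_1<\dots<\tau_s$ be integers such that the $3^s$ sums $\sum\epsilon_\gamma\tau_\gamma$, with $\epsilon_\gamma\in\{-1,0,1\}$, are distinct. Define

$$\mathcal F_{\gamma\alpha}=\sigma(\xi_{<\alpha},\ \eta_{<\alpha+\tau_\gamma}),$$

$$P_{\gamma\alpha}=\Pr\{\xi_\alpha=1\mid\mathcal F_{\gamma\alpha}\},\qquad Q_{\gamma\alpha}=\Pr\{\eta_{\alpha+\tau_\gamma}=1\mid\mathcal F_{\gamma\alpha}\}.$$

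The next lemma says that the random digits of $x$ and $y$ cannot be aligned by many of the shifts $\tau_\gamma$.

**LEMMA 3.1.** *We have*

$$\sum_{\gamma,\alpha}I(\xi_\alpha;\eta_{\alpha+\tau_\gamma}\mid\mathcal F_{\gamma\alpha})\le H(Z),\tag{3.1}$$

$$\sum_{\gamma,\alpha}E\,g(P_{\gamma\alpha},Q_{\gamma\alpha})\le4E[\iota\log(1+s\iota)]+16H(Z).\tag{3.2}$$

PROOF. The chain rule gives $I(\xi;\eta)=\sum_{\alpha,\beta}I(\xi_\alpha;\eta_\beta\mid\xi_{<\alpha},\eta_{<\beta})$. The left side of (3.1) is part of this sum, and $I(\xi;\eta)\le H(Z)$. This proves (3.1). We prove (3.2) in five steps.

*Step 1: levels.* Put $\theta_l=2^{-2^l}$ for $l\ge0$. Both $p_\alpha$ and $q_{\alpha+\tau_\gamma}$ are constant on each atom $A$ of $\mathcal F_{\gamma\alpha}$. Say that $A$ has *level* $l$ if

$$\theta_{l+1}<p_\alpha\le\theta_l\quad\text{and}\quad q_{\alpha+\tau_\gamma}\le\theta_l\quad\text{on }A.$$

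Let $G_l$ be the contribution of the atoms of level $l$ to the left side of (3.2).

An atom with $p_\alpha=0$ contributes nothing. Every other atom with $p_\alpha\ge q_{\alpha+\tau_\gamma}$ has a level. The atoms with the opposite inequality are treated by exchanging $x$ and $y$ and using the shifts $-\tau_s<\dots<-\tau_1$, which leaves the family of $\sigma$-fields unchanged. It is therefore enough to prove

$$\sum_lG_l\le2E[\iota\log(1+s\iota)]+8H(Z).\tag{3.3}$$

*Step 2: a Markov chain.* Fix $l$. The states are the triples

- $(z,\mathsf x,\alpha)$ with $\xi_\alpha(z)=1$ and $p_\alpha(z)\le\theta_l$;
- $(z,\mathsf y,\beta)$ with $\eta_\beta(z)=1$ and $q_\beta(z)\le\theta_l$.

We call the three entries the point, the side and the position. Let $N_l(z)$ be the number of states with point $z$, and put $T=EN_l(Z)$. If $T=0$ then $G_l=0$, so assume $T>0$. Give each state with point $z$ the probability $\Pr\{Z=z\}/T$, and call this distribution $\pi$.

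For each $\gamma$ we form disjoint *$\gamma$-cells* of states. Given $\alpha$ and an atom $A$ of $\mathcal F_{\gamma\alpha}$ of level $l$, the cell consists of all states $(z,\mathsf x,\alpha)$ and $(z,\mathsf y,\alpha+\tau_\gamma)$ with $z\in A$. Its two sides have $\pi$-masses $\Pr(A)P_{\gamma\alpha}/T$ and $\Pr(A)Q_{\gamma\alpha}/T$.

Draw $S_0$ from $\pi$, and proceed for $\gamma=1,\dots,s$. If $S_{\gamma-1}$ lies in a $\gamma$-cell, draw $S_\gamma$ from $\pi$ conditioned on that cell. Otherwise put $S_\gamma=S_{\gamma-1}$. Every $S_\gamma$ has distribution $\pi$. Write $z_\gamma$ for its point. Let $B_\gamma$ be the indicator that the side changes at step $\gamma$, and put $B=(B_1,\dots,B_s)$.

*Step 3: a lower bound on the entropy of $B$.* From any state in a cell, the bit $B_\gamma$ has entropy $h(P_{\gamma\alpha}/(P_{\gamma\alpha}+Q_{\gamma\alpha}))$. By the chain rule and the Markov property,

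$$H(B\mid S_0)\ge\sum_\gamma H(B_\gamma\mid S_0,\dots,S_{\gamma-1})=\sum_\gamma H(B_\gamma\mid S_{\gamma-1})=\frac{G_l}T.\tag{3.4}$$

*Step 4: counting the possible values of $B$.* Put $\kappa_\gamma=\alpha$ if $S_{\gamma-1}=(z,\mathsf x,\alpha)$, and $\kappa_\gamma=\beta-\tau_\gamma$ if $S_{\gamma-1}=(z,\mathsf y,\beta)$. After step $\gamma$ the chain is at position $\kappa_\gamma$ on side $\mathsf x$, or at position $\kappa_\gamma+\tau_\gamma$ on side $\mathsf y$. Thus $\kappa_{\gamma+1}$ equals $\kappa_\gamma$ or $\kappa_\gamma+\tau_\gamma-\tau_{\gamma+1}$, and so

$$\kappa_1\ge\kappa_2\ge\dots\ge\kappa_s.$$

Step $\gamma$ moves the point, if at all, within an atom of $\mathcal F_{\gamma\kappa_\gamma}$. It therefore leaves $\xi_{<\kappa_\gamma}$ unchanged. Since the $\kappa_\gamma$ are nonincreasing, $z_{\gamma-1}$ and $z_0$ have the same $\xi_{<\kappa_\gamma}$. In particular,

$$p_{\kappa_\gamma}(z_{\gamma-1})=p_{\kappa_\gamma}(z_0).\tag{3.5}$$

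Suppose $B\ne0$. Let $\gamma^*$ be the last step at which the side changes, and put $\kappa=\kappa_{\gamma^*}$. This step takes place in a cell, so (3.5) gives $p_\kappa(z_0)>\theta_{l+1}$. By Lemma 2.3, at most $\iota(z_0)/\theta_{l+1}$ positions $\kappa$ have this property.

Given $S_0$, the pair $(\gamma^*,\kappa)$ determines $B$. To see this, note that the position changes only when the side does, and then by $\pm\tau_\gamma$. The chain is at position $\kappa$ just before or just after step $\gamma^*$. Hence $\kappa$ minus the initial position equals $\sum_{\gamma\in J}\pm\tau_\gamma$, where $J$ is the set of steps at which the side changes, possibly without $\gamma^*$. The assumption on the shifts determines $J$, and $B$ is the indicator of $J\cup\{\gamma^*\}$.

Given $S_0$, the vector $B$ thus takes at most $1+s\iota(z_0)/\theta_{l+1}\le(1+s\iota(z_0))/\theta_{l+1}$ values. The point $z_0$ equals $z$ with probability $N_l(z)\Pr\{Z=z\}/T$. Combining this with (3.4), we obtain

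$$G_l\le E\big[N_l(Z)\{\log(1+s\iota)+2^{l+1}\}\big].\tag{3.6}$$

*Step 5: summing the levels.* A surprise of $z$ whose conditional probability is $2^{-r}$, where $r\ge1$, is counted in $N_l(z)$ exactly when $2^l\le r$. There are at most $r$ such values of $l$, and their numbers $2^{l+1}$ sum to at most $4r$. By Lemma 2.3, the values of $r$ over all surprises of $z$ in $x$ and in $y$ sum to at most $2\iota(z)$. Hence

$$\sum_lN_l(z)\le2\iota(z),\qquad\sum_l2^{l+1}N_l(z)\le8\iota(z).$$

Summing (3.6) over $l$ gives (3.3). $\square$

Let $\mathbb Q_2$ be the field of 2-adic numbers and $\mathbb Z_2$ its ring of integers. Call vectors $b_1,\dots,b_s\in\mathbb R^d$ *lacunary* if there are distinct nonnegative integers $n_1,\dots,n_d$ with the following property. The field generated by all the coordinates has an embedding into $\mathbb Q_2$ under which each coordinate $b_{\gamma j}$ has valuation $n_j3^\gamma$. An example is $b_{\gamma j}=2^{n_j3^\gamma}$. Vectors with algebraically independent coordinates are also lacunary, by Lemma A.1.

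**THEOREM 3.1.** *Let $b_1,\dots,b_s\in\mathbb R^d$ be lacunary. Every finitely supported random vector $Z$ in $\mathbb R^d$ satisfies*

$$\sum_{\gamma=1}^s\{H(Z)-H(b_\gamma'Z)\}\le8d^2\,E\big[\iota\{5+\log(1+s\iota)\}\big].\tag{3.7}$$

PROOF. The summand on the left equals $H(Z\mid b_\gamma'Z)$. By Lemma A.2 we may assume that $Z$ takes values in $\mathbb Z_2^d$ and that $b_{\gamma j}$ is $2^{n_j3^\gamma}$ times a unit of $\mathbb Z_2$. Write the $j$th coordinate of $Z$ as $\sum_{\alpha\ge0}x^j_\alpha2^\alpha$. Let $\xi^j$ be the sequence of surprises of $x^j$.

Fix $\gamma$. For $\beta\in\mathbb Z$ put $\alpha_j=\beta-n_j3^\gamma$, and let $\mathcal G_\beta$ be generated by $x^j_{<\alpha_j}$, $1\le j\le d$. Units are odd, so

$$b_\gamma'Z\equiv\sum_jb_{\gamma j}\sum_{\alpha<\alpha_j}x^j_\alpha2^\alpha+2^\beta\sum_jx^j_{\alpha_j}\pmod{2^{\beta+1}}.$$

The first term on the right is $\mathcal G_\beta$-measurable, and so are the predictions $\hat x^j_{\alpha_j}$. Thus $b_\gamma'Z$ and $\mathcal G_\beta$ determine the parity $\bigoplus_j\xi^j_{\alpha_j}$. The fields $\mathcal G_\beta$ increase from the trivial field to $\sigma(Z)$, and $\mathcal G_{\beta+1}$ is obtained from $\mathcal G_\beta$ by adjoining the bits $\xi^j_{\alpha_j}$. The chain rule gives

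$$H(Z\mid b_\gamma'Z)\le\sum_\beta H\Big((\xi^j_{\alpha_j})_{j\le d}\ \Big|\ \bigoplus_j\xi^j_{\alpha_j},\ \mathcal G_\beta\Big).$$

Apply Lemma 2.1 conditionally on $\mathcal G_\beta$. This bounds each summand by a sum over pairs of coordinates.

Consider one pair, labelled so that $n_j>n_{j'}$. Put $x=x^j$, $y=x^{j'}$, $\alpha=\alpha_j$ and $\tau_\gamma=(n_j-n_{j'})3^\gamma$. These shifts are increasing, and their signed sums are distinct by the uniqueness of balanced ternary expansions. We have $\alpha_{j'}=\alpha+\tau_\gamma$ and $\mathcal F_{\gamma\alpha}\subset\mathcal G_\beta$. Since $h$ and $g$ are concave, Jensen's inequality allows us to replace $\mathcal G_\beta$ by $\mathcal F_{\gamma\alpha}$ in the term for this pair. Lemma 2.2, applied on each atom of $\mathcal F_{\gamma\alpha}$, then bounds the term by

$$I(\xi_\alpha;\eta_{\alpha+\tau_\gamma}\mid\mathcal F_{\gamma\alpha})+4E\,g(P_{\gamma\alpha},Q_{\gamma\alpha}).$$

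By Lemma 3.1, the sum of these bounds over $\gamma$ and $\alpha$ is at most $65H(Z)+16E[\iota\log(1+s\iota)]$. There are fewer than $d^2/2$ pairs, and (3.7) follows. $\square$

## 4. The guaranteed number of components of a normal mixture

We consider sequences $a_1,a_2,\dots\in\mathbb R^k$ satisfying one of two conditions:

(i) all the coordinates are algebraically independent over $\mathbb Q$;

(ii) $a_{\gamma j}=2^{3^{\gamma+j}}$ for $\gamma\ge1$ and $1\le j\le k$.

Condition (i) holds with probability one if the directions are drawn independently from a density. Rescaling a direction does not change $m(\gamma)$, so our conclusions also hold almost surely for independent uniform directions on the sphere. Put

$$\varepsilon_d(s,m)=\frac{8d^2\{5+\log(1+s\log m)\}}s.$$

**THEOREM 4.1.** *Assume (i) or (ii), and let $d=k(k+3)/2$. For every $s\ge1$ and every mixture (1.1),*

$$M(s)\ \ge\ \Big(\prod_{\gamma=1}^sm(\gamma)\Big)^{1/s}\ \ge\ m^{1-\varepsilon_d(s,m)}.\tag{4.1}$$

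*If the means are distinct, this holds with $d=k$.*

PROOF. Let $z_i\in\mathbb R^d$ list the entries of $\mu_i$, the diagonal entries of $\Sigma_i$, and twice its entries above the diagonal. Let $b_\gamma\in\mathbb R^d$ list the numbers $a_{\gamma j}$ and $a_{\gamma j}a_{\gamma j'}$, $j\le j'$, in the corresponding order. The $z_i$ are distinct, and

$$b_\gamma'z_i=a_\gamma'\mu_i+a_\gamma'\Sigma_ia_\gamma .$$

Hence $b_\gamma'z_i$ takes at most $m(\gamma)$ values as $i$ varies.

In both cases (i) and (ii), the field generated by the directions embeds in $\mathbb Q_2$ with $a_{\gamma j}$ of valuation $3^j3^\gamma$; for (i) this is Lemma A.1. The integers $3^j$ and $3^j+3^{j'}$, $j\le j'$, are all distinct. So the $b_\gamma$ are lacunary.

Take $Z$ uniform on $z_1,\dots,z_m$. Then $\iota=H(Z)=\log m$ and $H(b_\gamma'Z)\le\log m(\gamma)$. Theorem 3.1 gives (4.1). If the means are distinct, use $z_i=\mu_i$ and $b_\gamma=a_\gamma$ instead. $\square$

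*Remark 4.1.* We may also take $\Pr\{Z=z_i\}=w_i$. Theorem 3.1 then bounds the average loss in the entropy of the mixing weights. If all weights equal $1/m$, for example, the weights of the $s$ projected mixtures have average entropy at least $(1-\varepsilon_d(s,m))\log m$.

*Remark 4.2.* Let $t_1,\dots,t_s$ be algebraically independent reals, and let $A\subset\mathbb R$ be finite and nonempty. Apply Theorem 3.1 with $b_\gamma=(1,t_\gamma)'$ and $Z$ uniform on $A\times A$. This gives

$$\max_{\gamma\le s}|A+t_\gamma A|\ge|A|^{2-2\varepsilon_2(s,|A|^2)}.$$

So one of these sums of dilates has size $|A|^{2-o(1)}$ when $|A|\to\infty$ and $s/\log\log|A|\to\infty$.

## 5. Mixtures that are undercounted

We now show that no choice of directions improves the order of the exponent in Theorem 4.1 when $s\le(\log m)^{1-\delta}$. For a finite set $G\subset\mathbb R^k$ write $a'G=\{a'u:u\in G\}$. If $G$ is the set of means and all covariances are the identity, then $m(\gamma)=|a_\gamma'G|$.

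The first lemma adapts the boxes of polynomials used by Konyagin and Łaba (2006). A pigeonhole step makes it valid whatever algebraic relations the directions satisfy.

**LEMMA 5.1.** *For $\varepsilon>0$ there is $C=C(k,\varepsilon)$ with the following property. For any $s\ge1$ vectors $a_1,\dots,a_s\in\mathbb R^k$ there is a finite set $G\subset\mathbb R^k$ such that*

$$1\le\log|G|\le2^{Cs},\qquad|a_\gamma'G|\le|G|^{1/k+\varepsilon}\quad(\gamma\le s).$$

PROOF. Let $t_1,\dots,t_q$, with $q=ks$, be the coordinates of the vectors. Choose an integer $\lambda\ge1/\varepsilon$ such that $\{e(1+\lambda)\}^{1/\lambda}\le1+\varepsilon$. Put

$$D=\lambda q,\qquad N=\binom{D+q}q\le\{e(1+\lambda)\}^q,\qquad L=k^{\lambda N}.$$

Then $N^{1/D}\le1+\varepsilon$.

Let $V_i(R)$ be the set of values at $(t_1,\dots,t_q)$ of the polynomials of total degree at most $i$ with coefficients in $\{0,\dots,R-1\}$. Write $V_i=V_i(L)$. These sets increase with $i$, with $|V_0|=L$ and $|V_D|\le L^N$. Hence some $i<D$ satisfies

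$$\log|V_{i+1}|\le N^{1/D}\log|V_i|\le(1+\varepsilon)\log|V_i|.$$

Take $G=V_i^k$. Then

$$a_\gamma'G\subset V_{i+1}(kL)=V_{i+1}+L\cdot V_{i+1}(k).$$

Moreover $|V_{i+1}(k)|\le k^N=L^{1/\lambda}\le|V_i|^\varepsilon$. Thus $|a_\gamma'G|\le|V_i|^{1+2\varepsilon}\le|G|^{1/k+\varepsilon}$. Finally, $1\le\log|G|\le k\lambda N^2\log k\le2^{Cs}$ for a suitable $C$. $\square$

**THEOREM 5.1.** *Let $0<\varepsilon<1/4$ and $0<\delta<1$. There are $c>0$ and $m_0$, depending only on $k,\varepsilon,\delta$, with the following property. For $m\ge m_0$, $1\le s\le(\log m)^{1-\delta}$ and any directions $a_1,\dots,a_s$, some mixture with $m$ components and identity covariances has*

$$M(s)\le m^{1-(1-1/k-2\varepsilon)/J},\qquad J=\Big\lceil\frac s{\lfloor c\log\log m\rfloor}\Big\rceil.\tag{5.1}$$

*Its positive weights are arbitrary, and its means can be placed in any given ball.*

PROOF. For finite sets $G_1,G_2$ and all but finitely many reals $t$, the set $G_1+tG_2$ has $|G_1||G_2|$ points. Call such a set a *product* of $G_1$ and $G_2$. Its projection on any $a$ has at most $|a'G_1||a'G_2|$ points.

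Take $c=\delta/(2C)$, with $C$ from Lemma 5.1. Split the directions into $J$ nonempty groups of size at most $\lfloor c\log\log m\rfloor$. Put

$$v=(\log m)^{\delta/2},\qquad W=\frac{\log m}J.$$

Since $J\le s$, we have $W\ge v^2$. For each group, Lemma 5.1 gives a set $G$ with $1\le\log|G|\le v$. A product of copies of $G$ gives a set $G^*$ with $W-v<\log|G^*|\le W$. Every direction $a$ in the group satisfies $|a'G^*|\le|G^*|^{1/k+\varepsilon}$.

Let $\Gamma$ be a product of the $J$ sets $G^*$. Then $|\Gamma|\le m$. Each direction belongs to one of the groups, so

$$|a_\gamma'\Gamma|\le|\Gamma|\,2^{-(1-1/k-\varepsilon)(W-v)}\qquad(\gamma\le s).$$

Take $\lceil m/|\Gamma|\rceil\le2m/|\Gamma|$ disjoint translates of $\Gamma$, and keep exactly $m$ points of their union. Each projection of these points has size at most

$$2m\,2^{-(1-1/k-\varepsilon)(W-v)}\le m\,2^{-(1-1/k-2\varepsilon)W},$$

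provided $\varepsilon W\ge v+1$. This holds for large $m$, and gives (5.1). Translations and dilations do not change the counts. $\square$

Recall that $U(s,m)$ is the maximum, over $s$ directions, of the minimum of $M(s)$ over mixtures with $m$ components and identity covariances. Theorems 4.1 and 5.1 give the following.

**THEOREM 5.2.** *Fix $k\ge2$ and $0<\delta<1$. There are positive constants $c_1,c_2$ such that, for all large $m$ and $1\le s\le(\log m)^{1-\delta}$,*

$$c_1\min\Big\{1,\frac{\log\log m}s\Big\}\le1-\frac{\log U(s,m)}{\log m}\le c_2\min\Big\{1,\frac{\log\log m}s\Big\}.\tag{5.2}$$

*The same bounds hold if the minimum defining $U$ is taken over all mixtures (1.1) with $m$ components. For identity covariances, as $m\to\infty$,*

$$U(s,m)=\begin{cases}m^{1/k+o(1)}&\text{if }k\le s=o(\log\log m),\\[2pt] m^{1-o(1)}&\text{if }s/\log\log m\to\infty.\end{cases}\tag{5.3}$$

PROOF. The left inequality in (5.2) is Theorem 5.1 with $\varepsilon=1/8$. The right one follows from $U\ge1$ and Theorem 4.1, since $\log(1+s\log m)=O(\log\log m)$ in this range. Both arguments apply to both classes of mixtures.

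If $s=o(\log\log m)$, then for each fixed $\varepsilon$ we eventually have $J=1$ in (5.1), so $U\le m^{1/k+2\varepsilon}$. The coordinate axes give $U\ge m^{1/k}$ for $s\ge k$. If $s/\log\log m\to\infty$, then $\varepsilon_k(s,m)\to0$, and Theorem 4.1 applies. $\square$

## 6. An estimator and its asymptotic property

Let $X_1,X_2,\dots$ be independent observations from (1.1), and let the directions satisfy (i) or (ii). Let $\hat m_n^{(\gamma)}\ge1$ be an estimator based on $a_\gamma'X_1,\dots,a_\gamma'X_n$ such that, for each $\gamma$,

$$\Pr\{\hat m_n^{(\gamma)}=m(\gamma)\text{ for all large }n\}=1.\tag{6.1}$$

Henna (n.d., Lemma 3.1) gives a minimum distance estimator with this property when the component parameters lie in a known compact set. Put $\hat M_n(s)=\max_{\gamma\le s}\hat m_n^{(\gamma)}$.

Fix $0<\varepsilon<1$, and put $d=k(k+3)/2$ and $R=8d^2/\varepsilon$. Let $\hat s_n$ be the least $s\ge d$ such that

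$$s\ge R\,\{5+\log(1+sd\log\hat M_n(s))\}.\tag{6.2}$$

This rule uses no bound on $m$.

**THEOREM 6.1.** *Assume (6.1) and either (i) or (ii). With probability one, for all large $n$,*

$$m^{1-\varepsilon}\le\hat M_n(\hat s_n)\le m,\qquad\hat s_n\le6R\log(R\log2m).$$

PROOF. Let $s^\circ$ be defined by (6.2) with $M(s)$ in place of $\hat M_n(s)$. Put $W=\log(R\log2m)\ge5$ and $s=\lceil5RW\rceil\le6RW$. Since $M(s)\le m$ and $d\le R$,

$$1+sd\log M(s)\le8R^2W\log2m\le2^{3+3W}.$$

As $8+3W\le5W$, this $s$ satisfies the defining inequality. Hence $s^\circ\le6RW$.

By Lemma A.3, the vectors $b_1,\dots,b_d$ in the proof of Theorem 4.1 are linearly independent. A component is therefore determined by its first $d$ projections, and $m\le M(s^\circ)^d$. The defining inequality for $s^\circ$ now gives $\varepsilon_d(s^\circ,m)\le\varepsilon$. So $M(s^\circ)\ge m^{1-\varepsilon}$ by Theorem 4.1.

With probability one, the first $s^\circ$ estimates in (6.1) are all correct for large $n$. Then $\hat s_n=s^\circ$ and $\hat M_n(\hat s_n)=M(s^\circ)$. $\square$

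*Remark 6.1.* For fixed $k$, fixed small $\varepsilon$ and $m\to\infty$, the rule uses $O_k(\varepsilon^{-1}\log\log m)$ directions. This order is optimal for rules that report a running maximum along a fixed sequence. Indeed, by Theorem 5.1, for every sequence and all large $m$ some mixture has $M(s)<m^{1-\varepsilon}$ for all $s\le c(k)\varepsilon^{-1}\log\log m$.

## 7. Discussion

Henna's question about the choice of directions has the following answer for the worst-case count. In the range of Theorem 5.2, random directions are optimal up to a constant factor in the exponent of the loss. For small fixed $\varepsilon$, order $\varepsilon^{-1}\log\log m$ of them are necessary and sufficient to guarantee $m^{1-\varepsilon}$ components in some projection. Guaranteeing all $m$ takes more than $(k-1)(m-1)$.

These results concern the limit of the estimator as $n\to\infty$. They do not bound the sample size needed to distinguish projected components that are close together. For that question, in location mixtures with separated means, see Gassiat and Naulet (2026). Our numerical constants are large, and the directions (ii) are nearly parallel, so they serve only as an explicit example.

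Two questions remain. One is the best dependence of (5.2) on $k$. The other is whether $\log U(s,m)/\log m$ converges when $s\sim\lambda\log\log m$ for fixed $\lambda>0$, and to what function of $\lambda$.

## Appendix A

**LEMMA A.1.** *Let $t_1,t_2,\dots$ be algebraically independent reals, and let $v_1,v_2,\dots$ be integers. There is an embedding of $\mathbb Q(t_1,t_2,\dots)$ into $\mathbb Q_2$ under which $t_i$ has valuation $v_i$.*

PROOF. The elements of $\mathbb Q_2$ of a given valuation form an uncountable set. Only countably many elements are algebraic over a countable subfield. We may therefore choose images of the required valuations one at a time, each transcendental over the field generated by the earlier ones. $\square$

**LEMMA A.2.** *Let $K\subset\mathbb R$ be a field with an embedding $\phi:K\to\mathbb Q_2$, and let $Z$ be a finitely supported random vector in $\mathbb R^d$. There is a one-to-one function $\tilde Z$ of $Z$, with values in $\mathbb Z_2^d$, such that*

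$$H(Z\mid b'Z)\le H(\tilde Z\mid\phi(b)'\tilde Z)\qquad\text{for every }b\in K^d.$$

PROOF. The coordinates of the support points span a finite-dimensional vector space $V$ over $K$. Since $K$ is infinite, there is a $K$-linear map $\psi:V\to K$ that vanishes on none of the finitely many nonzero differences of these coordinates. Put $\tilde Z=2^N\phi(\psi(Z))$ coordinatewise, with $N$ large enough that all values lie in $\mathbb Z_2^d$. This is a one-to-one function of $Z$. Moreover $\phi(b)'\tilde Z=2^N\phi(\psi(b'Z))$ is a function of $b'Z$, which gives the inequality. $\square$

**LEMMA A.3.** *Lacunary vectors $b_1,\dots,b_d\in\mathbb R^d$ are linearly independent.*

PROOF. After embedding in $\mathbb Q_2$, the term of their determinant corresponding to a permutation $\rho$ has valuation $\sum_\gamma n_{\rho(\gamma)}3^\gamma$. The $n_j$ are distinct, so the rearrangement inequality shows that exactly one term has the least valuation. The determinant is therefore nonzero. $\square$
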